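# Communication-Optimal Stochastic Distributed Learning over Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex distributed learning over undirected networks that lose packets at random. Our starting point is the local training ADMM of Ren, Bastianello, Johansson and Parisini, to which we add one slowly updated self-loop per agent. Let the costs be $L$-smooth and $\ell$-weakly convex, let $\chi$ be the condition number of the graph, and let packets arrive with probability at least $p$. We prove that the algorithm reaches accuracy $\epsilon$ in $\mathcal O(\sqrt{\chi L\ell}/(p\epsilon^2))$ rounds on every connected graph. The choice $\ell=L$ covers all smooth costs. We also prove a matching lower bound, which allows unlimited local computation and acknowledgments. The algorithm has a single outer loop, sends one vector per link and round, and never retransmits. With variance reduction it uses one data point per local step, and it needs no full gradient after initialization.

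## I. Introduction

Robots, sensors and other connected devices increasingly train models on the data they collect. The links between them are often both expensive and unreliable, so a learning algorithm should communicate rarely and tolerate lost messages.

Formally, $N$ agents wish to solve
$$\min_{x\in\mathbb R^n}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h},\tag{1}$$
where $f_{i,h}$ is the loss on the $h$-th data point of agent $i$.

Ren et al. [1] proposed LT-ADMM for this problem. It replaces the subproblems of distributed ADMM by $\tau$ stochastic gradient steps of size $\gamma$. The aim is to keep the robustness of ADMM [2], pay only for gradient steps, and converge faster as $\tau$ grows.

Their analysis leaves most of this aim open. It gives the rate $\mathcal O(1/(K\gamma\tau))$ after $K$ rounds, but it requires $\gamma=\mathcal O(\tau^{-2})$ or $\gamma=\mathcal O(\tau^{-3})$, so the bound does not improve with $\tau$. It assumes that every packet arrives. Its variance-reduced version also computes a full gradient in every round.

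The contributions of this paper are the following.

- We prove the rate $\mathcal O(1/(K\gamma\tau))$ for nonconvex costs over lossy networks. The step-size depends at most logarithmically on $\tau$, until $\gamma\tau$ reaches order $p/\sqrt{\chi L\ell}$.
- We prove that the resulting number of rounds is optimal in $\chi$, $L$, $\ell$, $p$ and $\epsilon$, up to an absolute constant.
- We obtain exact convergence at this rate with a SAGA table that is never reset. The analysis of this variant was left open in [1].
- We show that the original algorithm already has these properties when $\chi\le L/\ell$. On poorly connected graphs it can diverge at the optimal step-size, and one self-loop per agent removes this obstruction.

### A. Comparison with the state of the art

**Table I.** Available guarantees (n.c.: nonconvex; s.c.: strongly convex).

| Algorithm | Packet losses | Variance reduction | Grad. steps ÷ comm. | Costs | Guarantee |
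|---|---|---|---|---|---|
| Relaxed ADMM [2] | yes | – | exact subproblems | convex | convergence |
| LT-ADMM-VR [1] | no | with resets | $\tau\div1$ | n.c. | $\gamma\tau=\mathcal O(1/(L\tau^2))$ |
| LED [3], K-GT [4] | no | no | $\tau\div1$ | n.c. | $\gamma\tau=\mathcal O(1/L)$ |
| LPDVR [5] | no | with resets | $\tau\div1$ | n.c. | $\gamma\tau=\mathcal O(1/(\chi L))$ |
| ProxSkip [6], FlexATC [7] | no | no | random | s.c. | accelerated |
| ASY-SONATA [8] | yes | no | $1\div1$ | n.c. | sublinear |
| xFILTER [9] | no | no | $1\div$ many | n.c. | $\tilde{\mathcal O}(\sqrt\chi L/\epsilon^2)$ rounds |
| This work | yes | without resets | $\tau\div1$ | n.c. | $\Theta(\sqrt{\chi L\ell}/(p\epsilon^2))$ rounds |

The nonconvex analyses in [1], [3]–[5] treat the movement during local training as an error, which forces $\gamma\tau=\mathcal O(1/L)$. The works [6], [7] avoid this restriction for convex costs by communicating at random times. Like the analysis of packet losses in [2], they compare the iterates with a solution, and this step needs convexity.

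On reliable networks, the order $\sqrt{\chi L\ell}/\epsilon^2$ can be assembled, up to logarithms, by nesting an accelerated distributed solver [10] in a proximal outer loop [11]. Acknowledgments and retransmissions can then emulate reliable links. We show that local training attains the optimal order without these devices and without logarithms. To our knowledge, this is the first rate-optimal guarantee for a nonconvex ADMM-type method under packet losses.

The proof builds on several earlier ideas. Lemma 1 adapts the last-iterate technique of [12], [13]. Comparing an iterate with an average of its past is a form of the Zames–Falb multiplier [14]. The self-loop is a form of the proximal smoothing of Zhang and Luo [15], here tuned to the network. The stationarity measure follows [16]. The lower bound splits the function of Carmon et al. [17] among agents in the manner of [10], [18].

*Outline.* Section II describes the setting and the algorithm. Section III states and discusses the results. Section IV explains the role of the self-loop, and Section V concludes. The main proofs are in the appendices.

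*Notation.* $\delta_u$ is the unit mass at $u$. We write $H=\sum_{j=1}^\tau1/j\le1+\ln\tau$ and $m_u=\max_im_i$.

## II. Problem Formulation and Algorithm Design

### A. Problem formulation

**Assumption 1.** The graph is undirected and connected, with $N\ge2$.

Let $\mathcal N_i$ be the set of neighbors of $i$, $d_u$ the maximum degree, and $\lambda_l$ the smallest nonzero Laplacian eigenvalue. We set $\chi=d_u/\lambda_l$, which is at least $1/2$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$. Moreover, $F^*=\inf F>-\infty$.

The value $\ell=L$ is always admissible. Much smaller values arise when a convex loss is combined with a nonconvex regularizer. In the experiments of [1], for instance, $\ell$ is half the regularization weight.

Let $\xi_{ij,k}=1$ if the packet sent from $j$ to $i$ in round $k$ arrives, and $\xi_{ij,k}=0$ otherwise.

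**Assumption 3.** The family $(\xi_{ij,k})_{i,j}$ is independent of everything preceding the transmissions of round $k$. For all $k$, $\mathbb E\xi_{ij,k}=p_{ij}\ge p>0$.

Only $p$ needs to be known. Losses may be asymmetric, and they may be arbitrarily correlated within a round.

### B. Algorithm design

Agent $i$ stores $x_i$ and one vector $z_{ij}$ for each $j\in\mathcal N_i\cup\{i\}$. The penalties satisfy $\rho_{ij}=\rho_{ji}$. For the self-loop we set $\xi_{ii,k}=p_{ii}=\eta$, where $\eta\in[0,1]$ is a parameter.

> **Algorithm 1.** Initialize $x_{i,0}=z_{ij,0}=x_0$. In round $k=0,1,\dots$, each agent $i$ does the following.
>
> 1. *Local training.* Set $\phi^0_{i,k}=x_{i,k}$. For $t=0,\dots,\tau-1$, compute an estimate $g^t_{i,k}$ of $\nabla f_i(\phi^t_{i,k})$ and update
> $$\phi^{t+1}_{i,k}=\phi^t_{i,k}-\gamma g^t_{i,k}-\frac1\tau\sum_{j\in\mathcal N_i\cup\{i\}}\rho_{ij}(x_{i,k}-z_{ij,k}).\tag{2}$$
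> Then set $x_{i,k+1}=\phi^\tau_{i,k}$.
> 2. *Communication.* Send $x_{i,k+1}-z_{ij,k}/2$ to each $j\in\mathcal N_i$.
> 3. *Auxiliary update.* For $j\in\mathcal N_i\cup\{i\}$, set
> $$z_{ij,k+1}=z_{ij,k}+\xi_{ij,k}\Big(x_{j,k+1}-\frac{z_{ij,k}+z_{ji,k}}2\Big).\tag{3}$$

With $\eta=0$ and no losses, this is LT-ADMM after a rescaling of $z$. A lost packet leaves $z_{ij}$ unchanged, as in [2].

For variance reduction we use SAGA [19]. The agent keeps a table of vectors $T_{i,h}$, initially equal to $\nabla f_{i,h}(x_0)$. At each step it draws a fresh uniform index $h$ and sets
$$g^t_{i,k}=\nabla f_{i,h}(\phi^t_{i,k})-T_{i,h}+\frac1{m_i}\sum_{h'}T_{i,h'}.\tag{4}$$
It then overwrites $T_{i,h}$ with $\nabla f_{i,h}(\phi^t_{i,k})$. This is the convention of [19], whereas [1] stores the gradient at the next iterate. In the version *with resets*, the whole table is recomputed at $x_{i,k}$ when round $k$ begins.

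## III. Convergence Analysis and Discussion

We measure stationarity and agreement together, through
$$\mathcal D_k=\mathbb E\min_{u\in\mathbb R^n}\Big\{\|\nabla F(u)\|^2+\frac{\ell^2}N\sum_i\|x_{i,k}-u\|^2\Big\}.\tag{5}$$
For $\ell=L$, the quantity $2\mathcal D_k$ bounds the usual metric $\mathbb E[\|\nabla F(\bar x_k)\|^2+\frac{L^2}N\sum_i\|x_{i,k}-\bar x_k\|^2]$, where $\bar x_k$ is the network average. The next remark relates (5) to the gradient norm for every $\ell$.

**Remark 1.** Suppose that $\|\nabla F(u)\|^2+\ell^2\|x-u\|^2\le\epsilon^2$. The function $F+\ell\|\cdot-x\|^2$ is $\ell$-strongly convex and $3L$-smooth, and its gradient at $u$ has norm at most $3\epsilon$. Its minimizer $u^*$ therefore satisfies $\|u^*-x\|\le4\epsilon/\ell$ and $\|\nabla F(u^*)\|\le8\epsilon$.

Take $J=\lceil(3L/\ell)\ln(4L/\ell)\rceil$ gradient steps of size $1/(3L)$ on this function, starting from $x$. The result is within $\epsilon/L$ of $u^*$, so it satisfies $\|\nabla F\|\le9\epsilon$. The number $J$ does not depend on $\epsilon$.

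The initial condition enters through
$$\Delta=F(x_0)-F^*+\frac1{NL}\sum_i\|\nabla f_i(x_0)\|^2 .$$
Throughout, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one. We choose
$$\rho_{ij}=\frac p{100\,d_u}\ \ (j\in\mathcal N_i),\qquad\rho_{ii}=\frac\eta{100},\qquad\eta=\frac{cp}{\sqrt\chi},\qquad\gamma\tau\le\frac{c^3p}{\sqrt{\chi L\ell}}.\tag{6}$$

### A. Convergence with SGD

**Assumption 4.** Conditionally on the past, $g^t_{i,k}$ has mean $\nabla f_i(\phi^t_{i,k})$ and variance at most $\sigma^2$.

**Theorem 1.** Under Assumptions 1–4, with (6) and $\gamma\le1/L$, for every $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathcal D_k\le C\Big(\frac\Delta{K\gamma\tau}+\gamma\ell H\sigma^2\Big).$$

With exact gradients and $\gamma=1/L$, the rate is $\mathcal O(L\Delta/(K\tau))$. With noise, the residual error grows only logarithmically in $\tau$.

### B. Convergence with variance reduction

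**Theorem 2.** Let Assumptions 1–3 hold, with every $f_{i,h}$ being $L$-smooth and $\ell$-weakly convex. Use (4) and (6), and let
$$\gamma LH^2\big(1+(\gamma\ell m_u)^2\big)\le c^3.\tag{7}$$
Then, for every $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathcal D_k\le\frac{C\Delta}{K\gamma\tau}.$$
With resets, the term $(\gamma\ell m_u)^2$ can be dropped from (7).

Take $\gamma\tau$ equal to its bound in (6), and take the smallest $\tau$ for which (7) holds. This gives the following result.

**Corollary 1.** In the setting of Theorem 2, let $\epsilon^2\le\ell\Delta$. Without resets, Algorithm 1 achieves $\frac1K\sum_{k<K}\mathcal D_k\le\epsilon^2$ after
$$K=\mathcal O\Big(\frac{\sqrt{\chi L\ell}\,\Delta}{p\,\epsilon^2}\Big)$$
rounds. Each agent evaluates $m_u+\mathcal O(K)+\tilde{\mathcal O}\big((L+(m_u^2\ell^2L)^{1/3})\Delta/\epsilon^2\big)$ component gradients at most. Here $\tilde{\mathcal O}$ hides powers of $\log(2m_uL/\ell)$.

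**Remark 2 (no self-loop).** Both theorems remain true with $\eta=\rho_{ii}=0$ if, in addition,
$$\gamma\tau\le c^3p/(\chi\ell).\tag{8}$$
The proofs cover this case. Condition (8) follows from (6) when $\chi\le L/\ell$.

### C. Optimality

In a *span algorithm*, each agent holds a linear subspace, initially $\{0\}$. Between rounds it may add to this subspace any number of its own gradients, evaluated at points of the subspace. A delivered packet may carry the sender's whole subspace, and all agents may know which packets were lost. After $k$ rounds, agent $i$ outputs any $x_{i,k}$ in its subspace. Algorithm 1 with $x_0=0$ and exact gradients belongs to this class.

**Theorem 3.** There is an absolute constant $c'>0$ with the following property. Consider the path on $N\ge2$ agents, and any losses satisfying Assumption 3 with $p_{ij}=p$. Fix $0<\ell\le L$ and $\bar\Delta>0$. For all sufficiently small $\epsilon$, there are costs satisfying Assumption 2, with $\Delta\le\bar\Delta$, on which every span algorithm has $\mathcal D_k>\epsilon^2$ for all
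$$k\le c'\,\frac{\sqrt{\chi L\ell}\,\bar\Delta}{p\,\epsilon^2}.$$

### D. Discussion

*1) Number of local steps.* For a fixed admissible $\gamma$, the bound on the number of rounds falls as $1/\tau$ until $\tau$ is of order $p/(\gamma\sqrt{\chi L\ell})$. By Theorem 3, further local computation cannot improve its worst-case order. As usual, the worst case is taken over graphs with condition number of order $\chi$.

*2) Uncoordinated parameters.* The proofs use $\tau$ only in bounds that concern a single agent. Agents may therefore choose their own $\tau_i$ and $\gamma_i$, provided that the products $\gamma_i\tau_i$ agree and each pair meets the step-size condition.

*3) Scope.* The optimality claim concerns communication. The gradient count in Corollary 1 has the $m^{2/3}$ dependence of centralized SAGA [20] and shows no speed-up in $N$. The constants are not optimized. Every agent trains in every round, even when its links are down.

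## IV. An Analytical Example

We show that, without the self-loop, a condition like (8) is necessary even on reliable links.

Take a path with $N\ge3$ odd, $n=1$, $p=1$, $\eta=0$, $x_0=0$ and exact gradients. Let $\psi$ be a Laplacian eigenvector for $\lambda_l$. It sums to zero and vanishes at the central agent. Give that agent the cost $Lx^2/2$ with $L=N\ell$, and give each other agent the cost $-\ell x^2/2+\psi_ix$. Then $F(x)=\ell x^2/(2N)$ is strongly convex.

By (3), $z_{ij,k}+z_{ji,k}=x_{i,k}+x_{j,k}$. The sums in (2) therefore form the vector $Wx_k+\lambda_k$, where $W$ is the Laplacian divided by $200d_u$, $\lambda_0=0$, and $\lambda_{k+1}=\lambda_k+Wx_{k+1}$. By induction, $x_k=X_k\psi$ and $\lambda_k+\gamma\tau\psi=Y_k\psi$, with
$$X_{k+1}=\mu X_k-\frac{\mu-1}{\gamma\tau\ell}(wX_k+Y_k),\qquad Y_{k+1}=Y_k+wX_{k+1}.$$
Here $\mu=(1+\gamma\ell)^\tau$ and $w=1/(200\chi)$.

This linear map has determinant $1+(\mu-1)(1-w/(\gamma\tau\ell))$. The initial state $(0,\gamma\tau)$ and its image span the plane. Hence the iterates are unbounded whenever $\gamma\tau>1/(200\chi\ell)$.

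Since $\chi=\Theta(N^2)$, the algorithm without self-loops needs $\gamma\tau\ell=\mathcal O(N^{-2})$. With self-loops, Theorem 1 allows $\gamma\tau\ell=\Theta(N^{-3/2})$. The self-loop damps slow oscillations of the network, which negative curvature would otherwise amplify.

## V. Concluding Remarks

ADMM with local training can be robust to packet losses, use single-sample updates, and attain the optimal communication complexity for nonconvex learning, all at once. Natural next questions concern losses that are correlated over time, and whether optimal sample complexity can be attained by the same scheme.

## Appendix A. Proof Sketch of the Main Theorems

Packet losses destroy the conservation law used in [1], and nonconvexity prevents a comparison with a solution. We compare the algorithm with an exponential average of its own past instead. This average appears only in the analysis.

*Step 1 (Lemma 1).* One round of local training satisfies a proximal-type inequality against any reference distribution. The inequality also controls how much the gradients vary.

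*Step 2 (Lemmas 2–4).* The network satisfies a complementary inequality, up to terms involving the time-averaged disagreement. This disagreement is very small, because the edge variables accumulate it.

*Step 3 (Lemma 5).* Adding the inequalities bounds all fluctuations. A further use of Lemma 1, at a proximal point, turns this bound into stationarity.

*Step 4 (Lemma 6).* The SAGA noise is absorbed by the gradient variation from Step 1.

## Appendix B. Preliminary Analysis

### A. Conventions

Multiplying the costs by a constant and dividing $\gamma$ by that constant changes neither the iterates nor the claims. We may thus assume $\gamma\tau=1$, so that $L\le\tau$.

The constants hidden in $\lesssim$ and $\mathcal O(\cdot)$ are numerical and **independent of $c$**. We reduce $c$ finitely many times. All expectations are finite, since the gradients are Lipschitz and the estimators have finite variance.

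Set $\alpha=\ell/c$ and $\kappa=\chi/p^2\ge1/2$. By (6),
$$\ell=c\alpha,\qquad\kappa\alpha^2\le c^4,\qquad\kappa L\alpha\le c^5.\tag{9}$$
With self-loops we also have $\alpha\le c\eta$ and $\kappa\eta^2=c^2$. In the case of Remark 2 we omit the loops, and (8) gives $\alpha\chi/p\le c^2$. In both cases $\alpha\le p_{ij}/3$ on all links and loops.

For Theorem 1, let $G_i=\nabla f_i$. For Theorem 2, let $G_i=m_i^{-1/2}\operatorname{col}\{\nabla f_{i,h}\}_h$. In both cases $\|\nabla f_i(u)-\nabla f_i(x)\|\le\|G_i(u)-G_i(x)\|$, and
$$f_i(u)\ge f_i(x)+\langle\nabla f_i(x),u-x\rangle+\frac{\|G_i(u)-G_i(x)\|^2}{4L}-\ell\|u-x\|^2.\tag{10}$$
To see (10), add $\frac\ell2\|\cdot\|^2$ to each component and apply the standard inequality for convex $2L$-smooth functions. By monotonicity, removing $\ell(u-x)$ from the gradient difference increases its squared norm by at most $\ell^2\|u-x\|^2$.

### B. One round of local training

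Fix an agent and a round, drop their indices, and condition on the start of the round. The steps are $\phi^{t+1}=\phi^t-(g^t+y)/\tau$, with $y$ fixed. Put $f^y=f+\langle y,\cdot\rangle$ and $\zeta^t=g^t-\nabla f(\phi^t)$. Define
$$\omega=1+\frac{2\ell}\tau,\qquad\theta_t=\Big(\sum_{j=0}^{\tau-1-t}\omega^{-j}\Big)^{-1}.$$
Then $\frac1{\tau-t}\le\theta_t\le\frac2{\tau-t}$, $\theta_{\tau-1}=1$, and $\omega\theta_{t+1}(1-\theta_t)=\theta_t$ for $t<\tau-1$.

Given a finitely supported probability measure $\nu$, let $\pi_0=\nu$ and $\pi_{t+1}=(1-\theta_t)\pi_t+\theta_t\delta_{\phi^{t+1}}$. Define
$$V(\nu)=\sum_{t<\tau}\theta_t\,\mathbb E\!\int\|G(\phi^t)-G(u)\|^2d\pi_t(u),\qquad\mathfrak n=\frac1\tau\sum_{t<\tau}\theta_t\,\mathbb E\|\zeta^t\|^2 .$$

**Lemma 1.** For any conditionally unbiased estimator,
$$\mathbb Ef^y(\phi^\tau)-\!\int\! f^yd\nu+\frac{1-2\ell}2\,\mathbb E\!\int\!\|\phi^\tau-u\|^2d\nu+\frac{V(\nu)}{4L}\le\frac{1+4\ell}2\!\int\!\|\phi^0-u\|^2d\nu+\mathfrak n,\tag{11}$$
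$$\frac1\tau\sum_{t<\tau}\mathbb E\!\int\|G(\phi^t)-G(u)\|^2d\nu\le2V(\nu).\tag{12}$$

*Proof.* Let $\mathbb E_t$ condition on the past at step $t$, and let $u$ be known at that time. Since $L\le\tau$,
$$\mathbb E_tf^y(\phi^{t+1})\le f^y(\phi^t)-\tfrac1{2\tau}\|\nabla f^y(\phi^t)\|^2+\tfrac1{2\tau}\mathbb E_t\|\zeta^t\|^2 .$$
Expand $\frac\tau2\mathbb E_t\|\phi^{t+1}-u\|^2$, add this inequality, and use (10). We get
$$\mathbb E_t\Big[\frac\tau2\|\phi^{t+1}-u\|^2+f^y(\phi^{t+1})\Big]-f^y(u)+\frac{\|G(\phi^t)-G(u)\|^2}{4L}\le\frac{\tau\omega}2\|\phi^t-u\|^2+\frac{\mathbb E_t\|\zeta^t\|^2}\tau.\tag{13}$$

For $t<\tau$, let $\Lambda_t=\int\big(\frac{\tau\omega\theta_t}2\|\phi^t-u\|^2+f^y(u)\big)d\pi_t$. The recursion for $\theta_t$ gives
$$\Lambda_{t+1}=\int\Big(\frac{\tau\theta_t}2\|\phi^{t+1}-u\|^2+(1-\theta_t)f^y(u)\Big)d\pi_t+\theta_tf^y(\phi^{t+1}),$$
and we define $\Lambda_\tau$ by this formula. Integrating (13) against $\theta_t\pi_t$ and summing over $t$ yields
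$$\mathbb E\Lambda_\tau+V(\nu)/(4L)\le\Lambda_0+\mathfrak n.$$

Finally, $\tau\omega\theta_0\le\omega^\tau\le1+4\ell$. As measures, $\tau\theta_t\pi_t\ge\tau\theta_0\omega^{-t}\nu\ge(1-2\ell)\nu$ for $t<\tau$. These two facts give (11) and (12). ∎

### C. Preliminary transformation

For stacked node vectors we use $\langle x,x'\rangle=\frac1N\sum_i\langle x_i,x_i'\rangle$. We identify $u\in\mathbb R^n$ with $(u,\dots,u)$, and write $x^\perp$ for $x$ minus its network average. Let $f(x)=\frac1N\sum_if_i(x_i)$. Its gradient is $\operatorname{col}\{\nabla f_i(x_i)\}$, and it satisfies (10) with $\nabla f$ in place of $G_i$.

For edge vectors we use $\langle z,z'\rangle=\frac1N\sum_{i,j}\rho_{ij}\langle z_{ij},z'_{ij}\rangle$. Define
$$(Sx)_{ij}=\frac{x_i+x_j}2,\qquad(Bx)_{ij}=\frac{x_i-x_j}2,\qquad A=S+B.$$
Symmetric and antisymmetric edge vectors are orthogonal. The operator $D=A^*A$ is diagonal, with entries $\sum_j\rho_{ij}\le1/50$. By the definition of $\lambda_l$,
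$$\|x^\perp\|^2\le(200\chi/p)\|Bx\|^2.\tag{14}$$

Split $z_k=s_k+a_k$ into its symmetric and antisymmetric parts, and set
$$d_k=x_{k+1}-x_k,\qquad r_k=Sx_{k+1}-s_k-Bx_{k+1},\qquad a_k'=a_k-Bx_{k+1}.$$
Then (3) reads $z_{k+1}=z_k+\xi_kr_k$, and $z_k+r_k=Sx_{k+1}+a_k'$.

The sums in (2) form the vector $y_k=A^*(Ax_k-z_k)$. Let $\hat g_k$ and $\zeta_k$ be the averages over $t<\tau$ of $\nabla f(\phi_k^t)$ and of the gradient errors. Then $d_k=-y_k-\hat g_k-\zeta_k$. Consequently,
$$y_k=S^*r_k-B^*a_k'-Dd_k,\qquad B^*a_k'=\hat g_k+b_k,\tag{15}$$
where $b_k=(I-D)d_k+S^*r_k+\zeta_k$.

### D. Deviation from the past

Let $\nu_0=\delta_{x_0}$ and $\tilde z_0=z_0$, and define
$$\nu_{k+1}=(1-\alpha)\nu_k+\alpha\delta_{x_{k+1}},\qquad\tilde z_{k+1}=(1-\alpha)\tilde z_k+\alpha(z_k+r_k).$$
Denote by $\tilde x_k$, $\tilde f_k$ and $\tilde g_k$ the means of $u$, $f(u)$ and $\nabla f(u)$ under $\nu_k$. Then $\tilde z_k=S\tilde x_k+\tilde a_k$, with $\tilde a_k$ antisymmetric. Let $w_k$ be the network average of $\tilde x_k$, and put
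$$e_k=x_k-\tilde x_k,\qquad v_k=z_k-\tilde z_k,\qquad o_k=\tilde x_k-w_k.$$

Fix $K$. From now on, sums without limits run over $k=0,\dots,K-1$. For a random sequence $q$, define
$$[q]_k=\sum_{j<k}(1-\alpha)^{k-1-j}q_j,\qquad|\!|\!|q|\!|\!|^2=\mathbb E\|q_K\|^2+\alpha\sum_{k=0}^K\mathbb E\|q_k\|^2 .$$
Jensen's inequality and orthogonality give, respectively,
$$|\!|\!|[q]|\!|\!|^2\le\frac2\alpha\sum\mathbb E\|q_k\|^2\ \text{ always},\qquad|\!|\!|[q]|\!|\!|^2\le2\sum\mathbb E\|q_k\|^2\ \text{ for martingale differences}.\tag{16}$$

Set $h=[b]$ and $\bar g=\alpha[\hat g]$. The definitions and (15) imply
$$e=(1-\alpha)[d],\qquad v=[(\xi-\alpha)r],\qquad B^*\tilde a=\bar g+\alpha h.\tag{17}$$

We apply Lemma 1 to the marginals of a measure on stacked vectors, average over the agents, and take full expectations. Let $V_k$ and $V_k'$ be the resulting values of $V$ for $\nu_k$ and for $\delta_{x_k}$, and let $\mathfrak n_k$ be the value of $\mathfrak n$.

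Finally, put $X_k=\mathbb E\int\|x_k-u\|^2d\nu_k\ge\mathbb E\|e_k\|^2$ and $Q=\operatorname{diag}\{(p_{ij}-\alpha)^{-1/2}\}$. The quantities to be bounded are
$$U_x=X_K+\alpha\sum_{k=0}^KX_k,\qquad U_z=|\!|\!|Qv|\!|\!|^2,\qquad U_r=\sum\mathbb E\|r_k\|^2,$$
$$U_d=\sum\mathbb E\|d_k\|^2,\qquad U_g=\frac1L\sum(V_k+V_k').$$
Let $U$ be the sum of these five. Let $U_n=\sum\mathfrak n_k$ and $M=U+U_n+\Delta/\alpha$.

## Appendix C. Convergence Analysis with SGD

Until its last line, this appendix uses only that the estimator is conditionally unbiased.

### A. Key bounds

**Lemma 2.** The following estimates hold.

1. $|\!|\!|h|\!|\!|^2\lesssim M$.
2. $|\!|\!|o|\!|\!|^2\lesssim\kappa\alpha^2M$.
3. $\sum\mathbb E\|o_{k+1}-o_k\|^2\lesssim c\alpha M$.
4. $\sum\mathbb E\big(\|\hat g_k-\tilde g_k\|^2+\|\hat g_k-\bar g_k\|^2\big)\lesssim LM$.
5. $\mathbb E\|\bar g_K-\tilde g_K\|^2\lesssim\alpha LM$.

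*Proof.* By (17), $Qv=Q^{-1}[r]+[Q(\xi-\mathbb E\xi)r]$. The last bracket contains martingale differences, with second moments at most $\frac32\mathbb E\|r_k\|^2$. Hence (16) gives
$$|\!|\!|Q^{-1}[r]|\!|\!|^2\lesssim M.\tag{18}$$

*Item 1.* The penalties (6) give $\|QS\|\le1$, so $|\!|\!|S^*[r]|\!|\!|^2\lesssim M$. By (17), $|\!|\!|[d]|\!|\!|^2\lesssim U_x$. The $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|^2\le\mathfrak n_k$, so $|\!|\!|[\zeta]|\!|\!|^2\le2U_n$. These bounds cover the three parts of $h$.

*Item 2.* The vector $B\tilde x_k$ is $-\alpha$ times the antisymmetric part of $[r]_k$, which involves no loops. Thus $p\|B\tilde x_k\|^2\lesssim\alpha^2\|Q^{-1}[r]_k\|^2$. Now apply (14) and (18).

*Item 3.* We have $o_{k+1}-o_k=\alpha(x_{k+1}^\perp-o_k)$. By item 2 and (9), it suffices to prove
$$\alpha\sum\mathbb E\|x_{k+1}^\perp\|^2\lesssim cM.\tag{19}$$
Without loops, this follows from $\|Bx_{k+1}\|\le\|r_k\|$, (14) and $\alpha\chi/p\le c^2$.

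With loops, let $z_k^\circ=\operatorname{col}\{z_{ii,k}\}$. Then
$$z^\circ_{k+1}=(1-\eta)z_k^\circ+\eta x_{k+1},\qquad\|x_{k+1}-z_k^\circ\|^2\le100\|r_k\|^2/\eta .$$
The sequence $\iota_k=\frac\eta\alpha o_k-(z_k^\circ)^\perp$ starts at zero and obeys
$$\iota_{k+1}=(1-\eta)\iota_k+\eta\,\frac{\eta-\alpha}\alpha\,o_k .$$
By convexity, $\sum\|\iota_k\|^2\le(\eta/\alpha)^2\sum\|o_k\|^2$. Item 2 then gives $\alpha\sum\mathbb E\|(z_k^\circ)^\perp\|^2\lesssim\kappa\eta^2M$. The left side of (19) is therefore $\lesssim(\alpha/\eta+\kappa\eta^2)M\lesssim cM$.

*Items 4 and 5.* By (12),
$$\sum\mathbb E\big(\|\hat g_k-\tilde g_k\|^2+\|\hat g_k-\nabla f(x_k)\|^2\big)\le2LU_g.$$
Set $\tilde g_{-1}=\nabla f(x_0)$ and $\mu_k=\bar g_k-\tilde g_{k-1}$. Then
$$\mu_0=-\nabla f(x_0),\qquad\mu_{k+1}=(1-\alpha)\mu_k+\alpha(\hat g_k-\nabla f(x_k)).$$
Since $\|\mu_0\|^2\le L\Delta$, (16) gives $|\!|\!|\mu|\!|\!|^2\lesssim\alpha LM$.

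Item 4 now follows from $(1-\alpha)(\hat g_k-\bar g_k)=\hat g_k-\tilde g_k-\mu_{k+1}$. For item 5, note that $\tilde g_K-\tilde g_{K-1}=\frac\alpha{1-\alpha}(\nabla f(x_K)-\tilde g_K)$. Its second moment is $\lesssim\alpha^2L^2X_K\lesssim\alpha LM$. ∎

We next need a Jensen-type inequality. Let $\nu$ have mean $\tilde x$ and mean gradient $\tilde g$. For every consensus vector $w$ and every vector $g$,
$$\int\big(f(u)-\langle g,u-w\rangle\big)d\nu\ge F(w)-\|g-\tilde g\|\|\tilde x-w\|-L\|\tilde x-w\|^2-\ell\!\int\!\|u-w\|^2d\nu.\tag{20}$$
To prove it, integrate (10) with $x=w$, apply Jensen's inequality, and use
$$\langle\nabla f(w)-\tilde g,\tilde x-w\rangle+\frac{\|\tilde g-\nabla f(w)\|^2}{4L}\ge-L\|\tilde x-w\|^2.$$

**Lemma 3.** For $\vartheta\in[0,1]$,
$$\mathbb E\Big[\frac{\tilde f_K-\langle\bar g_K,o_K\rangle}\alpha+\vartheta\big(f(x_K)-\langle\tilde a_K,Bx_K\rangle\big)\Big]\ge\Big(\frac1\alpha+\vartheta\Big)\mathbb EF(w_K)-\mathcal O(c)M.$$

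*Proof.* By (17), $\langle\tilde a_K,Bx_K\rangle=\langle\bar g_K+\alpha h_K,x_K-w_K\rangle$. By Lemma 2, the term containing $h_K$ has expectation $\mathcal O(\alpha)M$.

What remains inside the expectation is $1/\alpha+\vartheta$ times the left side of (20), with
$$\nu=\frac{\nu_K+\vartheta\alpha\delta_{x_K}}{1+\vartheta\alpha},\qquad w=w_K,\qquad g=\bar g_K .$$
Passing from $\nu_K$ to $\nu$ moves the mean by at most $\alpha\|e_K\|$. It moves the mean gradient by at most $\alpha\|\nabla f(x_K)-\tilde g_K\|$. Hence, by Lemma 2,
$$\mathbb E\|\tilde x-w\|^2\lesssim\kappa\alpha^2M,\qquad\mathbb E\|g-\tilde g\|^2\lesssim\alpha LM,\qquad\mathbb E\!\int\|u-w\|^2d\nu\lesssim M.$$
The expected error in (20) is thus $\lesssim\alpha(\sqrt{\kappa L\alpha}+\kappa L\alpha+c)M\lesssim c\alpha M$. ∎

The quantity exchanged between the agents and the network is
$$P_k=f(x_{k+1})-\tilde f_k+\langle y_k,x_{k+1}-\tilde x_k\rangle .$$

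**Lemma 4.**
$$\sum\mathbb EP_k\ge\frac{\mathbb E[\tilde f_K-\langle\bar g_K,o_K\rangle]-F(x_0)}\alpha+\frac{U_z+U_r}4-\frac{3U_x+U_d}{100}-\mathcal O(\sqrt c)M.$$

*Proof.* The function values sum to $(\tilde f_K-F(x_0))/\alpha$. Since $v_k+r_k=S(x_{k+1}-\tilde x_k)+a_k'-\tilde a_k$, (15) gives
$$\langle y_k,x_{k+1}-\tilde x_k\rangle=\langle v_k+r_k,r_k\rangle-\langle Dd_k,e_k+d_k\rangle+I_k,$$
where $I_k=\langle a_k',B\tilde x_k\rangle-\langle\tilde a_k,Bx_{k+1}\rangle$. We treat the three terms in turn.

*Packet losses.* We have $v_{k+1}=(1-\alpha)v_k+(\xi_k-\alpha)r_k$. Since $0\le\xi_{ij,k}\le1$ and $\alpha\le p_{ij}/3$,
$$\mathbb E(\xi_{ij,k}-\alpha)^2\le(1-\alpha)(p_{ij}-\alpha)+\alpha(1-p_{ij})\le\tfrac32(1-\alpha)(p_{ij}-\alpha).$$
Hence $Y_k=\mathbb E\|Qv_k\|^2/(2(1-\alpha))$ satisfies
$$Y_{k+1}\le(1-\alpha)^2Y_k+\mathbb E\langle v_k,r_k\rangle+\tfrac34\mathbb E\|r_k\|^2 .$$
Summing gives $\sum\mathbb E\langle v_k+r_k,r_k\rangle\ge(U_z+U_r)/4$.

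*Frozen penalty.* We have $e_k+d_k=e_{k+1}/(1-\alpha)$. With $\|x\|_D^2=\langle Dx,x\rangle$, it follows that
$$2\langle Dd_k,e_k+d_k\rangle\le(1+3\alpha)\|e_{k+1}\|_D^2-\|e_k\|_D^2+\|d_k\|_D^2 .$$
Thus $\sum\mathbb E\langle Dd_k,e_k+d_k\rangle\le(3U_x+U_d)/100$.

*Moving reference.* The recursions for $\tilde a_k$ and $\tilde x_k$ give
$$I_k=-\frac{\langle\tilde a_{k+1},B\tilde x_{k+1}\rangle-\langle\tilde a_k,B\tilde x_k\rangle}\alpha+\langle B^*(a_k'-\tilde a_k),o_k+o_{k+1}\rangle .$$
By (15) and (17), $B^*(a_k'-\tilde a_k)=\hat g_k-\bar g_k+h_{k+1}-h_k$. Summation by parts yields
$$\sum I_k=-\frac{\langle\bar g_K,o_K\rangle}\alpha+\langle h_K,o_K\rangle+\sum\langle\hat g_k-\bar g_k,o_k+o_{k+1}\rangle-\sum\langle h_k+h_{k+1},o_{k+1}-o_k\rangle .$$
By Lemma 2 and Cauchy–Schwarz, the last three terms have expectations $\mathcal O(\sqrt{\kappa\alpha^2})M$, $\mathcal O(\sqrt{\kappa L\alpha})M$ and $\mathcal O(\sqrt c)M$. We conclude by (9). ∎

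**Lemma 5.** We have
$$M\lesssim\Delta/\alpha+U_n,\qquad\mathbb EF(w_K)-F^*\lesssim\alpha M,\qquad-\sum\mathbb EP_k\lesssim M.$$

*Proof.* Inequality (11) with $\nu_k$ reads
$$\mathbb EP_k+\frac{1-2\ell}{2(1-\alpha)}X_{k+1}-\frac{1+4\ell}2X_k+\frac{V_k}{4L}\le\mathfrak n_k.$$
Since $X_0=0$ and $\ell\le\alpha/16$, summing gives
$$\sum\mathbb EP_k+\frac{U_x}4+\frac{\sum V_k}{4L}\le U_n.\tag{21}$$

For $z=s+a$, consider the augmented Lagrangian
$$\Phi(x,z)=f(x)+\tfrac12\|Ax-s\|^2-\langle a,Bx\rangle .$$
Local training changes it by
$$\Phi(x_{k+1},z_k)-\Phi(x_k,z_k)=f(x_{k+1})-f(x_k)+\langle y_k,d_k\rangle+\tfrac12\|d_k\|_D^2 .$$
The function $\Phi(x_{k+1},\cdot)$ is $1$-smooth, and its gradient at $z_k$ has norm $\|r_k\|$. The auxiliary update therefore increases $\Phi$ by at most $\frac32\|r_k\|^2$. Using (11) with $\delta_{x_k}$ and summing, we obtain
$$\mathbb E\Phi(x_K,z_K)-F(x_0)+\frac{U_d}4+\frac{\sum V_k'}{4L}\le U_n+\frac32U_r.\tag{22}$$
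Moreover, $\|Ax_K-s_K\|\ge\|Bx_K\|$ and $\|a_K-\tilde a_K\|\le\|Qv_K\|$. Young's inequality then gives
$$\Phi(x_K,z_K)\ge f(x_K)-\langle\tilde a_K,Bx_K\rangle-\tfrac12\|Qv_K\|^2 .$$

Add $1/12$ times (22) to (21). Insert the last bound, Lemma 4, and Lemma 3 with $\vartheta=1/12$. The coefficients of $U_x,U_z,U_r,U_d,U_g$ on the left are then at least
$$\tfrac14-\tfrac3{100},\qquad\tfrac14-\tfrac1{24},\qquad\tfrac14-\tfrac18,\qquad\tfrac1{48}-\tfrac1{100},\qquad\tfrac1{48}.$$
All of them exceed $1/100$. Hence
$$\frac{\mathbb EF(w_K)-F^*}\alpha+\frac U{100}\le\frac{2\Delta}\alpha+2U_n+\mathcal O(\sqrt c)M.$$
For small $c$ this proves the first two claims. The third follows from Lemma 4 and Lemma 3 with $\vartheta=0$. ∎

### B. Theorem 1

Let $\hat u_k$ minimize $F+\frac\alpha2\|\cdot-w_k\|^2$, and put $\psi_k=w_k-\hat u_k$. Then
$$\nabla F(\hat u_k)=\alpha\psi_k,\qquad F(w_k)-F(\hat u_k)\ge\frac\alpha2\|\psi_k\|^2 .$$
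In particular, $\mathbb E\|\psi_K\|^2\lesssim M$ by Lemma 5. The proximal map is $2$-Lipschitz because $\alpha\ge2\ell$. Therefore $\|\psi_{k+1}-\psi_k\|\lesssim\alpha\|e_{k+1}\|$.

Apply (11) with $\delta_{\hat u_k}$, which is known at the start of round $k$. Substitute $y_k=-d_k-\hat g_k-\zeta_k$ in the term $\langle y_k,\tilde x_k-\hat u_k\rangle$, where $\zeta_k$ contributes zero in expectation. This gives
$$\begin{aligned}&\mathbb E\Big[P_k+\tilde f_k-\langle\hat g_k,o_k+\psi_k\rangle-F(\hat u_k)+\frac{\|e_k+d_k\|^2-\|e_k\|^2}2\Big]\\&\qquad\le\mathfrak n_k+2\ell\,\mathbb E\big[\|x_{k+1}-\hat u_k\|^2+\|x_k-\hat u_k\|^2\big].\end{aligned}$$
We sum over $k$ and use four facts.

- The differences $\|e_k+d_k\|^2-\|e_k\|^2$ have a nonnegative sum, since $e_0=0$ and $\|e_k+d_k\|\ge\|e_{k+1}\|$.
- The right sides sum to at most $\mathcal O(M)+\mathcal O(c\alpha)\sum\mathbb E\|\psi_k\|^2$.
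- By (20) with $\nu_k$, $w_k$ and $\hat g_k$, and by Lemma 2, $\sum\mathbb E[\tilde f_k-\langle\hat g_k,o_k\rangle-F(w_k)]\ge-\mathcal O(M)$.
- Since $B\psi_k=0$, (15) gives $\langle\hat g_k,\psi_k\rangle=-\langle b_k,\psi_k\rangle$.

Together with Lemma 5, they imply
$$\frac\alpha4\sum\mathbb E\|\psi_k\|^2\le\mathcal O(M)-\sum\mathbb E\langle b_k,\psi_k\rangle .$$
Now $b_k=h_{k+1}-h_k+\alpha h_k$, so
$$\sum\langle b_k,\psi_k\rangle=\langle h_K,\psi_K\rangle-\sum\langle h_{k+1},\psi_{k+1}-\psi_k\rangle+\alpha\sum\langle h_k,\psi_k\rangle .$$
By Lemma 2, its expectation is at most $\mathcal O(M)+\frac\alpha8\sum\mathbb E\|\psi_k\|^2$ in absolute value. Hence $\alpha\sum\mathbb E\|\psi_k\|^2\lesssim M$.

Choose $u=\hat u_k$ in (5), and note that $x_k-\hat u_k=e_k+o_k+\psi_k$. We obtain
$$\sum\mathcal D_k\lesssim\alpha M\lesssim\Delta+\alpha U_n.\tag{23}$$
Under Assumption 4, $U_n\le2KH\sigma^2/\tau$, and undoing the scaling proves Theorem 1. ∎

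## Appendix D. Convergence Analysis with Variance Reduction

### A. Key bound

We return to one agent and one round, with $m$ data points. Stack and scale the table in the same way as $G$, and let $T^t$ be its value before step $t$. Let
$$\Gamma=\int G\,d\nu,\qquad R^t=\mathbb E\|T^t-\Gamma\|^2,\qquad\beta=1-\frac1m,\qquad q=1-\beta^\tau .$$

**Lemma 6.** With $V=V(\nu)$,
$$\tau\mathfrak n\lesssim H^2V+\frac{Hmq}\tau R^0,\qquad R^\tau\le(1-q)R^0+\frac{2\tau}mV.$$

*Proof.* Let $Z^t=\mathbb E\|G(\phi^t)-\Gamma\|^2$. The estimator (4) satisfies
$$\mathbb E\|\zeta^t\|^2\le2Z^t+2R^t,\qquad R^t=\beta^tR^0+\frac1m\sum_{s<t}\beta^{t-1-s}Z^s .$$
The second claim follows from (12).

For the first claim, let $\Gamma_t=\int G\,d\pi_t$ and $W^t=\mathbb E\|G(\phi^t)-\Gamma_t\|^2$. Jensen's inequality gives $\sum_t\theta_tW^t\le V$. For $1\le t<\tau$,
$$\Gamma_t-\Gamma_{t-1}=\omega\theta_t\big(G(\phi^t)-\Gamma_t\big).$$
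Since $\sum_t\theta_t\le2H$, Cauchy–Schwarz yields $\mathbb E\|\Gamma_t-\Gamma\|^2\le8HV$. Thus $Z^t\le2W^t+16HV$, and $\sum_t\theta_tZ^t\lesssim H^2V$.

For $1\le j\le\tau$, Chebyshev's sum inequality gives
$$\sum_{i<j}\frac{\beta^i}{j-i}\le\frac Hj\,m(1-\beta^j).$$
Taking $j=\tau$, and then $j=\tau-1-s$, we get
$$\sum_t\theta_t\beta^t\le\frac{2Hmq}\tau,\qquad\frac1m\sum_{t>s}\theta_t\beta^{t-1-s}\le4H\theta_s .$$
Consequently $\sum_t\theta_tR^t\le\frac{2Hmq}\tau R^0+8HV+32H^2V$, which proves the first claim. ∎

### B. Theorem 2

Fix an agent, and let $V_k$, $V_k'$ and $\mathfrak n_k$ refer to that agent. Let $\tilde G_k=\int G\,d\nu_k$, and let $R_k$ be the expected squared distance of the table from $\tilde G_k$ when round $k$ begins. By (12),
$$\mathbb E\|G(x_k)-\tilde G_k\|^2\le4(V_k+V_k').\tag{24}$$

With resets, $R_k$ equals the left side of (24). Since $mq\le\tau$, Lemma 6 gives $\tau\mathfrak n_k\lesssim H^2(V_k+V_k')$.

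Without resets, $R_0=0$ and $\tilde G_{k+1}-\tilde G_k=\frac\alpha{1-\alpha}(G(x_{k+1})-\tilde G_{k+1})$. Lemma 6, Young's inequality and (24) give
$$R_{k+1}\le\Big(1-\frac q2\Big)R_k+\frac{3\tau}mV_k+\mathcal O\Big(\frac{\alpha^2}q\Big)(V_{k+1}+V'_{k+1}).$$
Summing over $k\le K-2$ yields
$$q\sum R_k\lesssim\Big(\frac\tau m+\frac{\alpha^2}q\Big)\sum(V_k+V_k').$$
Since $1/q\le1+m/\tau$, Lemma 6 now gives
$$\tau\sum\mathfrak n_k\lesssim H^2\Big(1+\frac{m^2\alpha^2}{\tau^2}\Big)\sum(V_k+V_k').$$

In either case, average over the agents and use (7), with $\gamma=1/\tau$ and $\alpha=\ell/c$. The result is $U_n\lesssim cU_g\le cM$. For small $c$, Lemma 5 then gives $M\lesssim\Delta/\alpha$, and (23) proves Theorem 2. ∎

## Appendix E. Proof of the Lower Bound

We use the following result of [17], in the form of [21, Prop. 3.11]. For $\varrho\in(0,1]$ and $x\in\mathbb R^{n+1}$, let
$$\Psi(x)=\frac{\sqrt\varrho}2(x_1-1)^2+\frac12\sum_{j=1}^n(x_{j+1}-x_j)^2+\varrho\sum_{j=1}^n\Upsilon(x_j),\qquad\Upsilon(s)=120\int_1^s\frac{t^2(t-1)}{1+t^2}\,dt .$$
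Then $|\Upsilon''|\le360$, and $\|\nabla\Psi(x)\|\ge\varrho^{3/4}/4$ whenever $x_n=x_{n+1}=0$. Directly from the definition, $\Upsilon\ge0$, $\Upsilon(0)\le10$ and $\Upsilon'(0)=0$.

*The costs.* Give the first term of $\Psi$, and the differences with $j$ even, to the first $\lceil N/3\rceil$ agents. Give the differences with $j$ odd to the last $\lceil N/3\rceil$ agents. Multiply these terms by $N/\lceil N/3\rceil\le3$, and give the last sum of $\Psi$ to every agent. The resulting functions $\Psi_i$ average to $\Psi$. Set
$$f_i(x)=\frac{LR^2}7\Psi_i(x/R),\qquad\varrho=\frac\ell{360L},\qquad R=\frac{504\,\epsilon}{L\varrho^{3/4}},\qquad n=\Big\lfloor\frac{\bar\Delta}{4LR^2\varrho}\Big\rfloor .$$
Each $\Psi_i$ has Hessian between $-360\varrho I$ and $(6+360\varrho)I$, so Assumption 2 holds. For small $\epsilon$,
$$\Delta\le LR^2(\sqrt\varrho+2\varrho n)\le\bar\Delta,\qquad n=\Theta\big(\sqrt{L\ell}\,\bar\Delta/\epsilon^2\big).$$
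Moreover, $\|\nabla F(x)\|\ge18\epsilon$ whenever $x_n=x_{n+1}=0$.

*Propagation.* Suppose that all subspaces are supported on the first $j\ge1$ coordinates. Only the group holding the $j$-th difference can create coordinate $j+1$, and it must first receive coordinate $j$ from the other group. The two groups are at least $N/6$ hops apart.

In each round, the front of the newest coordinate can advance by one hop only if one particular packet arrives. That packet is determined by the past, so this has probability $p$. By Markov's inequality, with probability at least $1/2$ all subspaces after $k$ rounds are supported on the first $1+12pk/N$ coordinates.

*Conclusion.* Let $J$ be as in Remark 1, and suppose that $1+12pk/N+J<n$. Each gradient step of Remark 1 adds at most one coordinate. On the event above, these steps therefore take any $x_{i,k}$ to a point where $\|\nabla F\|\ge18\epsilon$. By Remark 1,
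$$\|\nabla F(u)\|^2+\ell^2\|x_{i,k}-u\|^2\ge4\epsilon^2\qquad\text{for all }i\text{ and }u.$$
Hence $\mathcal D_k\ge2\epsilon^2$.

Finally, $J$ does not depend on $\epsilon$, and the path has $\chi\le N^2/2$. For small $\epsilon$, the condition on $k$ therefore holds throughout the range stated in Theorem 3. ∎

## References

[1] X. Ren, N. Bastianello, K. H. Johansson, T. Parisini, "Communication-efficient stochastic distributed learning," arXiv:2501.13516, 2025.

[2] N. Bastianello, R. Carli, L. Schenato, M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Autom. Control*, 2021.

[3] S. A. Alghunaim, "Local exact-diffusion for decentralized optimization and learning," *IEEE Trans. Autom. Control*, 2024.

[4] Y. Liu, T. Lin, A. Koloskova, S. U. Stich, "Decentralized gradient tracking with local steps," *Optim. Methods Softw.*, 2024.

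[5] J. Liu, N. Bastianello, W. Xu, D. W. C. Ho, K. H. Johansson, "Variance reduction for decentralized stochastic optimization with multiple local updates," arXiv:2610.41927, 2026.

[6] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *ICML*, 2022.

[7] L. Guo, X. Shi, W. Xu, J. Cao, "Local adapt-then-combine algorithms for distributed nonsmooth optimization: Achieving provable communication acceleration," arXiv:2602.16148, 2026.

[8] Y. Tian, Y. Sun, G. Scutari, "Achieving linear convergence in distributed asynchronous multiagent optimization," *IEEE Trans. Autom. Control*, 2020.

[9] H. Sun, M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, 2019.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

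[11] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Accelerated methods for nonconvex optimization," *SIAM J. Optim.*, 2018.

[12] O. Shamir, T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[13] M. Zamani, F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv preprint, 2023.

[14] G. Zames, P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[15] J. Zhang, Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optim.*, 2020.

[16] D. Davis, D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[17] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points II: First-order methods," *Math. Program.*, 2021.

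[18] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[19] A. Defazio, F. Bach, S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[20] S. J. Reddi, S. Sra, B. Póczos, A. Smola, "Fast incremental method for smooth nonconvex optimization," *IEEE CDC*, 2016.

[21] D. Zhou, Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," arXiv:1901.11224, 2019.
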